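# Matching Bounds on the Number of Linear Solves for the Tangential Step in Equality Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Null-space algorithms compute the tangential component of an SQP step by solving square systems built from the $m\times n$ constraint Jacobian, for instance with a basis matrix. We determine the worst-case number of solves, in exact arithmetic, when $m\ge p=n-m\ge 1000$. The algorithms may be randomized, may change the basis at every solve, and may border the Jacobian with arbitrary rows. Products with the Jacobian count as solves.

For the identity Hessian, a fraction $\sigma\le 1/2$ of Cauchy decrease costs $\Theta(1+\sqrt{\sigma p})$ solves. Relative accuracy $\varepsilon\le10^{-3}$ costs $\Theta(\min\{p,\sqrt{p\log(1/\varepsilon)}\})$ solves. For a reduced Hessian of condition number $\kappa$, the total number of solves and Hessian products is $\Theta(\kappa^{1/4}\sqrt{p\log(1/\varepsilon)})$, provided that $\varepsilon\le c\kappa^{-6}$ and $p\ge\varepsilon^{-5}$, where $c$ is an absolute constant.

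The upper bounds hold in all dimensions and do not involve the conditioning of the Jacobian. They are attained by a conjugate reduced gradient algorithm with a random border. The lower bounds rest on an exact description of what adaptively chosen solves reveal about a random null space.

**Key Words:** Equality Constrained Optimization, Null-Space Methods, Cauchy Decrease, Conjugate Gradient, Basis Preconditioning, Lower Bounds.

**AMS subject classifications.** 65K05, 65F10, 68Q17, 90C55.

## 1. Introduction

We study the cost of one step of a composite-step algorithm for

$$
(\mathrm{EQC})\equiv\begin{cases}\text{minimize}& f(x)\\ \text{subject to}& h(x)=0,\end{cases}
$$

where $h:\mathbb R^n\to\mathbb R^m$ has a Jacobian $A$ of rank $m<n$ at the current iterate.

Dennis, El-Alem and Maciel [5] showed that global convergence does not require orthogonal projections. The tangential component may be computed with any uniformly bounded *reducer matrix* $W$ whose columns form a basis of the null space of $A$. Their example splits $A=[B\,|\,N]$ and applies conjugate gradients with

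$$W=\begin{bmatrix}-B^{-1}N\\ I\end{bmatrix},$$

so that only systems with $B$ and $B^T$ are solved. They leave open how $B$ should be selected and how $W$ can be used for preconditioning.

Behind both questions is a more basic one: what is the least number of square solves with which a good tangential component can be computed, by any method at all? We answer it for the class of algorithms with the following features.

1. The Jacobian is accessed through products, and through solves with any nonsingular matrix obtained by appending rows to $A$. This includes solves with every basis $B$.
2. The appended rows may change at each solve and may depend on everything seen so far.
3. The model Hessian is accessed through products with arbitrary vectors.
4. Randomization and all other computation are free.

Let $p=n-m$ and $r=\min\{m,p\}$. We prove the following, where the lower bounds assume $r\ge1000$.

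- For the identity Hessian, a fraction $\sigma\le1/2$ of Cauchy decrease needs at least $\sqrt{\sigma r}/20$ solves, and $O(1+\sqrt{\sigma p})$ suffice (Theorems 6.1 and 7.4).
- An orthogonal projection with error $\varepsilon\le10^{-3}$, relative to the vector projected, costs $\Theta(\min\{r,\sqrt{r\log(1/\varepsilon)}\})$ solves (Theorem 6.2 and Corollary 7.5). For $\varepsilon$ below an absolute constant, the lower bound persists when a basis chosen with full knowledge of the problem is supplied for free.
- For a reduced Hessian of condition number $\kappa$, accuracy $\varepsilon$ is reached with $O(\kappa^{1/4}\sqrt{p\log(2/\varepsilon)})$ solves and Hessian products (Theorem 7.3). If $\varepsilon\le c\kappa^{-6}$ and $r\ge\varepsilon^{-5}$, every algorithm needs $\Omega(\kappa^{1/4}\sqrt{r\log(1/\varepsilon)})$ of them (Theorem 6.3).

When $m\ge p$, as is usual in control and inverse problems, the bounds match. The last of them is then the geometric mean of two classical counts: the finite termination bound $p$, and the bound $\sqrt\kappa\log(1/\varepsilon)$ that an orthonormal $W$ would give. The lower bounds are the main contribution.

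Norms are Euclidean, logarithms are natural, and $c,C$ denote positive absolute constants. We write $\mathcal N$ for the null space of $A$, $Z$ for an orthonormal basis of it, and $P=ZZ^T$. The orthogonal projector onto a subspace $\mathcal L$ is $\Pi_{\mathcal L}$.

Section 2 states the subproblem, and Section 3 reviews earlier work. Section 4 defines the class of algorithms. Section 5 develops the tools, and Section 6 proves the lower bounds. Section 7 gives an algorithm that attains them. Section 8 discusses what remains open.

## 2. The tangential subproblem and Cauchy decrease

Once the normal component is fixed, the tangential component approximately solves

$$
(\mathrm{TS})\equiv\begin{cases}\text{minimize}& q(s)=\tfrac12 s^THs-g^Ts\\ \text{subject to}& As=0.\end{cases}
$$

We assume that $H$ is symmetric and that $Z^THZ$ is positive definite with condition number at most $\kappa$. We omit the trust region. Since it may be inactive, our lower bounds apply to the trust-region subproblem too.

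Let $s_\star$ solve (TS). We call $s$ an *$\varepsilon$-solution* if $s\in\mathcal N$ and $q(s)\le(1-\varepsilon^2)q(s_\star)$. For $s\in\mathcal N$, this is equivalent to $\|s-s_\star\|_H\le\varepsilon\|s_\star\|_H$.

If $H=I$, then $s_\star=Pg$ is the Cauchy step for an orthonormal reducer. We say that $s$ gives the *fraction $\sigma$ of Cauchy decrease* if $s\in\mathcal N$ and $q(s)\le\sigma q(Pg)$.

Such an $s$ satisfies $g^Ts\ge\sqrt\sigma\,\|Pg\|\,\|s\|$. For any other Hessian $H$ and any radius $\delta$, minimizing along $s$ therefore decreases the model by at least

$$
\tfrac12\sqrt\sigma\,\|Pg\|\,\min\{\sqrt\sigma\,\|Pg\|/\|H\|,\ \delta\}.
$$

This is the inequality required of the tangential component in [5, Lemma 7.2], with $W=\sqrt\sigma Z$. Thus $\sigma$ controls the constants in that theory.

## 3. Existing bounds

### 3.1. Bounds on the reducer matrix

A basis of maximal volume gives $\|W\|^2\le1+mp$ [8]. Related bases are used as preconditioners by Arioli and Duff [1] and by Schork and Gondzio [17]. The resulting Chebyshev bound is $O(\sqrt{mp\kappa}\log(1/\varepsilon))$ iterations, which does not improve on finite termination when $m\ge p$. For $H=I$, the trace argument of Spielman and Woo [20] gives $O((mp)^{1/3}\log(1/\varepsilon))$.

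Goreinov, Tyrtyshnikov and Zamarashkin [8] conjectured that some basis has $\|W\|\le\sqrt n$. This is known only in special cases, such as $r=2$ [18]. It would give a Chebyshev bound of $O(\sqrt{n\kappa}\log(1/\varepsilon))$.

The projected conjugate gradient method [9] needs only $O(\sqrt\kappa\log(1/\varepsilon))$ iterations. Each of them, however, solves a system containing both $A$ and $A^T$, which is what null-space algorithms set out to avoid.

### 3.2. Lower bounds

Lower bounds for algorithms that use only matrix-vector products go back to Nemirovsky [15]. Randomized algorithms are treated in [3, 6, 19], and affine constraints in [16]. These results do not cover solves, because a single solve can accomplish what would take many products. We know of no published lower bound for algorithms that solve with adaptively chosen bases.

From this literature we borrow the conditioning property of Gaussian matrices [19]. We also borrow the classical choice of a hard Hessian that acts like a tridiagonal Toeplitz matrix.

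## 4. A general null-space algorithm

A $p\times n$ matrix $K$ is a *border* if

$$M=\begin{bmatrix}A\\K\end{bmatrix}$$

is nonsingular. The last $p$ columns of $M^{-1}$ form the reducer $W=Z(KZ)^{-1}$. This is generalized elimination, as described by Fletcher [7]. If $K=[0\,|\,I]$, a solve with $M$ or $M^T$ amounts to a solve with $B$ or $B^T$ and a product with $N$ or $N^T$.

ALGORITHM 4.1. **The general null-space algorithm.**

**step 0.** Receive $m$, $n$, $g$, $\kappa$ and the required accuracy.

**step 1.** Perform one of the following *operations*.

a) Choose $K$ and $b$. Obtain $M^{-1}b$ or $M^{-T}b$, or the reply that $M$ is singular.

b) Multiply a chosen vector by $A$ or $A^T$.

c) Multiply a chosen vector by $H$.

**step 2.** Perform any measurable computation, possibly with random numbers. Then return a vector or go to **step 1**.

Operations a) and b) are both counted as *solves*. An algorithm *achieves* a goal with $k$ operations if, on every problem of the stated class, it uses at most $k$ operations and meets the goal with probability at least $1/2$.

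## 5. The lower bound theory

We first outline the argument. We take the null space to be random. Each solve reveals at most one new line, lying either in $\mathcal N$ or in $\mathcal N^\perp$ (Lemma 5.2).

The conditional distribution of the unexplored part does not remain uniform, and this is what allows conjugate gradients to accelerate. However, after $j$ solves its density is a product of only $j$ linear factors in the Plücker coordinates (Lemma 5.1). Such a density cannot concentrate much. The next line has squared correlation $O(j/r)$ with any direction known in advance (Lemma 5.4), so $k$ solves make total progress $O(k^2/r)$.

### 5.1. The hard Jacobian

We assume $r\ge1000$ throughout Sections 5 and 6. Let $\mathcal R_0$ be spanned by $r$ of the first $m$ coordinate vectors and $r$ of the last $p$. Let $\mathcal V_0$ be spanned by the rest of the first $m$, and $\mathcal U_0$ by the rest of the last $p$.

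Let $\mathcal N_0$ be a uniformly distributed $r$-dimensional subspace of $\mathcal R_0$, and set $\mathcal N=\mathcal U_0\oplus\mathcal N_0$. Almost surely there is a unique $A=[I_m\,|\,X]$ with this null space. Let $g$ be a fixed unit vector in $\mathcal R_0$.

At each stage we keep known subspaces $\mathcal U\subset\mathcal N$ and $\mathcal V\subset\mathcal N^\perp$, starting from $\mathcal U_0$ and $\mathcal V_0$. Put

$$
\mathcal R=(\mathcal U\oplus\mathcal V)^\perp,\qquad \mathcal N'=\mathcal N\cap\mathcal R .
$$

A *probe* selects $\mathcal L=\mathcal N'$ or $\mathcal L=\mathcal R\ominus\mathcal N'$, together with a subspace $\mathcal F\subset\mathcal R$ of dimension $\dim\mathcal R-\dim\mathcal L+1$. It receives the line $\mathcal F\cap\mathcal L$, which is added to $\mathcal U$ or to $\mathcal V$ accordingly.

We write $x_j$ for a unit vector on the $j$th line, and use the subscript $j$ for the subspaces after $j$ probes. Then $\dim\mathcal R_j=2r-j$, and both choices of $\mathcal L$ have dimension at least $r-j$. The *history* consists of the lines received and of all random numbers, which are independent of $\mathcal N$.

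### 5.2. What a solve reveals

For a subspace $\mathcal L\subset\mathcal R$, let $\omega_{\mathcal L}$ be the wedge product of an orthonormal basis. A *weight of degree $j$* is a function, not identically zero, of the form

$$
\Phi(\mathcal L)=\prod_{i=1}^j|\lambda_i(\omega_{\mathcal L})|,
$$

where the $\lambda_i$ are linear functionals. The Hodge star sends $\omega_{\mathcal L}$ to $\pm\omega_{\mathcal R\ominus\mathcal L}$. Hence a weight for $\mathcal L$ is also a weight of the same degree for $\mathcal R\ominus\mathcal L$.

LEMMA 5.1. *Given the history of $j<r$ probes, the distribution of $\mathcal N'$ has a density, with respect to the uniform distribution, that is a weight of degree $j$.*

*Proof.* First let $\mathcal L$ be uniform with codimension $d$ in $\mathcal R$, and let $x$ span $\mathcal F\cap\mathcal L$. By symmetry, the line of $x$ is uniform in $\mathcal F$. We claim that, given this line, $\mathcal L''=\mathcal L\ominus x$ has density proportional to

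$$
|\langle\omega_{\mathcal L''},\,\omega_{\mathcal R\ominus\mathcal F}\rangle| \tag{5.1}
$$

among the subspaces of $\mathcal R\ominus x$ of its dimension. (This is a formula of Blaschke–Petkantschin type.)

Represent $\mathcal L$ as the null space of a standard Gaussian matrix $\Gamma$ with $d$ rows. Let $\Gamma_1$ be the restriction of $\Gamma$ to the $d$-dimensional space $\mathcal F\ominus x$. Given the line, the law of $\Gamma_1$ is invariant under right multiplication by orthogonal matrices, and $\Gamma_1\Gamma_1^T$ is Wishart with $d+1$ degrees of freedom. Comparing the Wishart densities for $d+1$ and $d$ degrees of freedom shows that $\Gamma_1$ has density proportional to $|\det\Gamma_1|$ relative to the Gaussian law. The restriction of $\Gamma$ to $\mathcal R\ominus\mathcal F$ remains Gaussian and independent.

Now $|\det\Gamma_1|$ equals $\det(\Gamma\Gamma^T)^{1/2}$ times (5.1). Under a Gaussian law, $\Gamma\Gamma^T$ is independent of the null space. This proves the claim.

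If instead $\mathcal L$ has a weight $\Phi$ of degree $j$, the conditional density (5.1) is multiplied by $\Phi(\mathcal L)$. Since $\omega_{\mathcal L}=\pm x\wedge\omega_{\mathcal L''}$, the product is a weight of degree $j+1$ in $\mathcal L''$. The lemma follows by induction. □

LEMMA 5.2. *For the Jacobian of Section 5.1, each solve can almost surely be simulated by at most one probe.*

*Proof.* Consider the task of finding the point of $\mathcal N\cap(z+\mathcal E)$, where $z$ and the $m$-dimensional subspace $\mathcal E$ are known. The *dual task* is the same with $\mathcal N^\perp$ and a $p$-dimensional subspace. Let $\mathcal E_0$ be spanned by the first $m$ coordinate vectors. Each solve reduces to one such task, as follows.

- If $x\in\mathcal N\cap(z+\mathcal E_0)$, then $z-x=(Az,0)$.
- The vector $A^T\lambda$ is the point of $\mathcal N^\perp\cap((\lambda,0)+\mathcal E_0^\perp)$.
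- If $Ms=(b_1,b_2)$, then $s-(b_1,0)$ is the point of $\mathcal N$ in a known translate of $\ker K$.
- If $M^T(\lambda,\mu)=b$, then $A^T\lambda$ is the point of $\mathcal N^\perp\cap(b+\operatorname{range}K^T)$. Its first block is $\lambda$, and $\mu$ follows.

By symmetry it suffices to treat the first task. If $\mathcal E\cap\mathcal U\ne0$ or $\mathcal E+\mathcal V^\perp\ne\mathbb R^n$, then $\mathcal E$ is already known not to be a complement of $\mathcal N$.

Otherwise $(z+\mathcal E)\cap\mathcal V^\perp=z_1+\mathcal E_1$, where $z_1$ and $\mathcal E_1$ are known and $\dim\mathcal E_1=m-\dim\mathcal V$. The projector $\Pi_{\mathcal R}$ is injective on $\mathcal E_1$. By Lemma 5.1, the image $\mathcal E'$ is almost surely a complement of $\mathcal N'$ in $\mathcal R$.

The required point is determined by its projection onto $\mathcal R$, which is the point of $\mathcal N'\cap(\Pi_{\mathcal R}z_1+\mathcal E')$. If $\Pi_{\mathcal R}z_1\in\mathcal E'$, that point is zero. Otherwise it is found by probing with $\mathcal F=\mathcal E'+\operatorname{span}(\Pi_{\mathcal R}z_1)$. □

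We may add dummy probes, so we treat $k$ solves as exactly $k$ probes.

### 5.3. The behavior of the conditional distribution

LEMMA 5.3. *A polynomial $\pi$ of degree at most $d$ satisfies $\|\pi\|_{L^2}\le3^d\|\pi\|_{L^1}$ for the standard Gaussian measure. It satisfies $\|\pi\|_{L^2}\le2\cdot3^d\|\pi\|_{L^1}$ for the uniform probability measure on a sphere.*

*Proof.* Gaussian hypercontractivity gives $\|\pi\|_{L^4}\le3^{d/2}\|\pi\|_{L^2}$ [12, Chapter 5]. For homogeneous polynomials, polar coordinates transfer this inequality to the sphere, since the $L^4$ norm of the radial factor is at least its $L^2$ norm.

On the sphere, the even and odd parts of $\pi$ are orthogonal, and each agrees with a homogeneous polynomial of degree at most $d$. Hence $\|\pi\|_{L^4}\le\sqrt2\,3^{d/2}\|\pi\|_{L^2}$ there. Both assertions now follow from $\|\pi\|_{L^2}\le\|\pi\|_{L^1}^{1/3}\|\pi\|_{L^4}^{2/3}$. □

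The next lemma is the central estimate.

LEMMA 5.4. *Let $k\le r/100$. For $j\le k$, let $\mathcal Y_j\subset\mathcal R_{j-1}$ be a subspace of dimension at most $j$ that is determined before probe $j$. Put*

$$
\theta_j=\|\Pi_{\mathcal Y_j}x_j\|^2,\qquad \Lambda=-\sum_{j\le k}\log(1-\theta_j).
$$

*Then $\Pr(\Lambda\ge t)\le\exp(4k^2-rt/20)$ for every $t>0$.*

*Proof.* Condition on the history before probe $j$. The subspace $\mathcal L$ has a weight $\Phi$ of degree $i=j-1$, and $\dim\mathcal F\ge0.99r$. All integrals below are over the unit sphere of $\mathcal F$, with its uniform probability measure.

For any subspace $\mathcal Y$ of dimension at most $j$, we have

$$
\int(1-\|\Pi_{\mathcal Y}x\|^2)^{-r/5}\,dx\le2^j. \tag{5.2}
$$

Indeed, we may replace $\mathcal Y$ by a subspace of $\mathcal F$ that contains $\Pi_{\mathcal F}\mathcal Y$ and has dimension $2b$, where $b=\lceil j/2\rceil$. Then $1-\|\Pi_{\mathcal Y}x\|^2$ has the Beta$(a,b)$ law with $a=\frac12\dim\mathcal F-b\ge2r/5$. The integral equals

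$$\prod_{l=0}^{b-1}\frac{a+l}{a+l-r/5}\le2^b.$$

Let $\nu_x$ be the conditional law of a *uniform* $\mathcal L$ given that $\mathcal F\cap\mathcal L=\operatorname{span}(x)$. It is described by (5.1). Fix a unit vector $x_0\in\mathcal F$, and let $O_x$ be the reflection along $x-x_0$. This reflection sends $x_0$ to $x$ and fixes $\mathcal R\ominus\mathcal F$, so it carries $\nu_{x_0}$ to $\nu_x$. Thus, with $\mathcal L_0$ drawn from $\nu_{x_0}$, every even function $\varphi\ge0$ satisfies

$$
\mathbb E\,\varphi(x_j)=\frac{\mathbb E\int\varphi(x)\,\Phi(O_x\mathcal L_0)\,dx}{\mathbb E\int\Phi(O_x\mathcal L_0)\,dx}. \tag{5.3}
$$

The reflection along a unit vector $u$ acts on wedge products by $\omega\mapsto\omega-2u\wedge\iota_u\omega$, where $\iota_u$ is contraction with $u$. This action is quadratic in $u$. Therefore, for fixed $\mathcal L_0$,

$$
\Phi(O_x\mathcal L_0)=|\pi(x)|\,\|x-x_0\|^{-2i}
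$$

for a polynomial $\pi$ of degree at most $2i$. Also,

$$1-\langle x,x_0\rangle^2\le\|x-x_0\|^2\le4.$$

Take $\varphi(x)=(1-\|\Pi_{\mathcal Y_j}x\|^2)^{-r/20}$. Apply Hölder's inequality with exponents $2,4,4$, and use (5.2) for both $\mathcal Y_j$ and $\operatorname{span}(x_0)$. Together with Lemma 5.3, this gives

$$
\int\varphi\,\Phi\le2^{j/2}\|\pi\|_{L^2}\le2^{j/2}\cdot2\cdot9^i\|\pi\|_{L^1}\le2^{j/2}\cdot2\cdot36^i\int\Phi\le e^{4j}\int\Phi .
$$

By (5.3), the conditional expectation of $(1-\theta_j)^{-r/20}$ is at most $e^{4j}$. Hence $\mathbb E\,e^{r\Lambda/20}\le e^{2k(k+1)}\le e^{4k^2}$, and Markov's inequality completes the proof. □

The last lemma of this section shows that the unexplored part of the null space remains hard to predict.

LEMMA 5.5. *After $j\le r/100$ probes, let $y\in\mathcal R_j$ be a unit vector determined by the history. Let $\mathcal L$ be $\mathcal N'$ or $\mathcal R_j\ominus\mathcal N'$. Conditionally on the history,*

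$$
\Pr\big(\operatorname{dist}(y,\mathcal L)^2\le t\big)\le(11t)^{r/5}\qquad(t>0), \tag{5.4}
$$

$$
\Pr\big(\big|\,\|Py\|^2-\tfrac12\big|\ge\delta\big)\le4\cdot3^je^{-\delta^2r/9}\qquad(j/r\le\delta\le\tfrac12). \tag{5.5}
$$

*Proof.* Let $\Phi$ be the weight of $\mathcal L$, and let $d\ge r-j$ be the codimension of $\mathcal L$ in $\mathcal R_j$. Let $\Gamma$ be a $d\times(2r-j)$ matrix whose density, relative to the Gaussian law, is proportional to

$$
\Phi(\ker\Gamma)\det(\Gamma\Gamma^T)^{j/2}. \tag{5.6}
$$

Write $\Gamma=(\Gamma\Gamma^T)^{1/2}Y$. Then $\ker\Gamma=\ker Y$ has the law of $\mathcal L$. The matrix $\Gamma\Gamma^T$ is independent of $Y$ and is Wishart with $(2r-j)+j=2r$ degrees of freedom. Hence

$$
\|\Gamma y\|^2=\operatorname{dist}(y,\ker\Gamma)^2\,\chi^2_{2r},
$$

with independent factors.

Use an orthonormal basis whose first vector is $y$. The function (5.6) is the absolute value of a product of $j$ linear combinations of maximal minors of $\Gamma$. With the other columns fixed, this product is a polynomial of degree at most $j$ in the column $\Gamma y$. Lemma 5.3 and the Cauchy–Schwarz inequality give

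$$\Pr(\|\Gamma y\|^2\le\tau)\le3^j\Pr(\chi^2_d\le\tau)^{1/2}.$$

Since $\Pr(\chi^2_{2r}\le2r)\ge1/2$, it follows that

$$
\Pr\big(\operatorname{dist}(y,\mathcal L)^2\le t\big)\le2\cdot3^j\Pr(\chi^2_{r-j}\le2rt)^{1/2}.
$$

The bound $\Pr(\chi^2_\nu\le\tau)\le(e\tau/\nu)^{\nu/2}$ now gives (5.4). For (5.5), take $t=\frac12-\delta$, so that $2rt\le(1-\delta)(r-j)$. Then apply $\Pr(\chi^2_\nu\le(1-\delta)\nu)\le e^{-\delta^2\nu/4}$ for both choices of $\mathcal L$. □

## 6. The main lower bounds

### 6.1. The cost of a fraction of Cauchy decrease

THEOREM 6.1. *Let $r\ge1000$ and $H=I$. An algorithm that achieves the fraction $\sigma>0$ of Cauchy decrease with $k$ solves has $k\ge\sqrt{\sigma r}/20$.*

*Proof.* We may assume $k\le r/100$. Use the problem of Section 5.1, and apply Lemma 5.4 with $\mathcal Y_j=\operatorname{span}(\Pi_{\mathcal R_{j-1}}g)$. Then

$$
\|\Pi_{\mathcal R_k}g\|^2=e^{-\Lambda}. \tag{6.1}
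$$

By Lemma 5.1, a nonzero vector of $\mathcal R_k$ that is determined by the history lies in $\mathcal N'$ with probability zero. So an output $s$ that lies in $\mathcal N$ almost surely lies in $\mathcal U_k$. In that case

$$
-2q(s)\le\|\Pi_{\mathcal U_k}g\|^2\le1-e^{-\Lambda}\le\Lambda .
$$

We have $\Lambda\le100k^2/r$ except with probability at most $e^{-1}$. By (5.5), $-2q(Pg)=\|Pg\|^2\ge1/4$ except with probability less than $0.01$. A fraction greater than $400k^2/r$ is therefore obtained with probability less than $1/2$. □

### 6.2. The cost of an orthogonal projection

In the next theorem, the algorithm may receive a *hint* of $b$ bits. The hint is an arbitrary function of the problem.

THEOREM 6.2. *Let $r\ge1000$, $\varepsilon\le10^{-3}$ and $b\le\frac r{40}\log(1/\varepsilon)$. An algorithm that achieves $\|s-Pg\|\le\varepsilon\|g\|$ with $k$ solves and a hint of $b$ bits has*

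$$
k\ge\min\Big\{\frac r{100},\ \frac1{15}\sqrt{r\log(1/\varepsilon)}\Big\}.
$$

*The output $s$ need not lie in $\mathcal N$.*

*Proof.* Assume $k\le r/100$, and first suppose that there is no hint. Put $y_1=\Pi_{\mathcal R_k}s$ and $y_2=\Pi_{\mathcal R_k}g-y_1$. Projecting $s-Pg$ onto $\mathcal R_k$ gives

$$
\|s-Pg\|^2\ge\|(I-P)y_1\|^2+\|Py_2\|^2 .
$$

By (6.1) and Lemma 5.4, $\|\Pi_{\mathcal R_k}g\|^2\ge\varepsilon$ except with probability at most $e^{4k^2}\varepsilon^{r/20}$. In that case one of $y_1,y_2$ has squared norm at least $\varepsilon/4$, and the history determines which.

Success then requires that vector, once normalized, to have squared distance at most $4\varepsilon$ from $\mathcal N'$ (for $y_1$) or from $\mathcal R_k\ominus\mathcal N'$ (for $y_2$). By (5.4), this has probability at most $(44\varepsilon)^{r/5}\le\varepsilon^{r/20}$. The probability of success is thus at most $2e^{4k^2}\varepsilon^{r/20}$.

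With a hint, we sum this bound over the $2^b$ possible values of the hint. The sum is at least $1/2$ only if $4k^2\ge\frac r{50}\log(1/\varepsilon)$. □

The hard Jacobian has at most $4^r$ bases, so $2r$ bits identify any one of them. Hence, for $\varepsilon$ below an absolute constant, no rule for selecting $B$ avoids this bound. This remains true if the rule knows both $A$ and $g$.

### 6.3. The cost of the quadratic subproblem

THEOREM 6.3. *There is an absolute constant $c>0$ with the following property. Let $\kappa\ge1$, $\varepsilon\le c\kappa^{-6}$ and $r\ge\varepsilon^{-5}$. Suppose that an algorithm achieves an $\varepsilon$-solution of (TS) on all problems whose reduced Hessian has condition number at most $\kappa$. Then its total number of solves and Hessian products is at least*

$$
c\,\kappa^{1/4}\sqrt{r\log(1/\varepsilon)} .
$$

*Proof.* For $\kappa<1024$, take $H=I$ and use Theorem 6.2. Assume now that $\kappa\ge1024$, and set

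$$
\rho=1-\frac4{\sqrt\kappa},\qquad \beta=1-\rho^2\le\frac8{\sqrt\kappa}\le\frac14,\qquad k=\Big\lfloor\frac{\kappa^{1/4}\sqrt{r\log(1/\varepsilon)}}{100}\Big\rfloor .
$$

By taking $c$ small, we make $k$ large and $k/(\varepsilon^2r)$ small. We show that $k-1$ operations do not suffice. The proof has five parts.

**i) The Hessian.** Take $A$ and $g$ from Section 5.1. Let $G$ be a symmetric Gaussian matrix on $\mathcal R_0$, independent of $\mathcal N$, with variance $1/r$ off the diagonal and $2/r$ on it. Set

$$H=(1+\rho^2)I-\rho G\quad\text{on }\mathcal R_0,\qquad H=I\quad\text{on }\mathcal R_0^\perp.$$

The projection of an $\varepsilon$-solution onto $\mathcal R_0$ is again an $\varepsilon$-solution. We therefore work in $\mathcal R_0$ from now on.

After adding dummy operations, we may assume that there are $k$ rounds. Round $i$ consists of a probe, which returns $x_i$, followed by a product $Gv_i$. We may take the $v_i$ orthonormal, and we use the last round to put the output $s$ in their span. Let $Q_i$ be the projector onto $\operatorname{span}(v_1,\dots,v_i)$.

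Given the earlier products, the compression of $G$ to the orthogonal complement of the earlier $v_l$ is again a Gaussian matrix of the same kind [19]. We may therefore generate the products as follows. Let $w_1,w_2,\dots$ be independent $N(0,I/r)$ vectors in $\mathcal R_0$, independent of $\mathcal N$, and set

$$
Gv_i=\sum_{l<i}\langle w_l,v_i\rangle v_l+\sqrt2\,\langle w_i,v_i\rangle v_i+(I-Q_i)w_i. \tag{6.2}
$$

At the end, $G$ is completed by an independent Gaussian block. For the purposes of Section 5, the $w_i$ are part of the random numbers.

**ii) A likely event.** Put $Y=[g,w_1,\dots,w_k]$ and $\widehat P_t=\Pi_{\mathcal U_t}+\frac12\Pi_{\mathcal R_t}$. Define $\theta_j$ as in Lemma 5.4, with

$$\mathcal Y_j=\Pi_{\mathcal R_{j-1}}\operatorname{span}(g,w_1,\dots,w_{j-1}).$$

The following statements hold together with probability at least $0.9$.

**E1.** The compression of $G$ to $\mathcal N_0$ has norm at most $2+\varepsilon$.

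**E2.** $\|Y^TY-\operatorname{diag}(1,2,\dots,2)\|\le\varepsilon$ and $\|Y^TPY-\operatorname{diag}(\frac12,1,\dots,1)\|\le\varepsilon$.

**E3.** The triangular matrices $(\langle w_i,v_l\rangle)_{l\le i}$ and $(\langle w_i,x_l\rangle)_{l\le i}$ have norm at most $\varepsilon$. So does the block $(\langle w_i,Pv_l\rangle)_{l\le t<i}$, for every $t$.

**E4.** For every $t\le k$ and all $y,y'\in\operatorname{span}(g,v_1,\dots,v_t,w_1,\dots,w_t)$,
$$|\langle y,(P-\widehat P_t)y'\rangle|\le\varepsilon\|y\|\,\|y'\|.$$

**E5.** $\sum_{j\le k}\theta_j\le100k^2/r$.

Statement E1 is the standard Gaussian norm bound [4].

For E2 and E3, note that $w_i$ is independent of $\mathcal N$ and of all vectors chosen before it. Thus the triangular matrices have independent $N(0,1/r)$ entries. Given $\mathcal N$ and the first $t$ rounds, the rows of the block are independent Gaussian vectors with covariance at most $I/r$. We apply Gaussian and chi-square tail bounds on $\frac14$-nets, and use (5.5) for $\|Pg\|^2$.

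For E4, apply (5.5) with $\delta=\varepsilon/2$ on a $\frac14$-net of the unit sphere of the span projected onto $\mathcal R_t$. Such a net has at most $9^{2k+1}$ points.

Each of E1–E4 fails with probability at most $\exp(Ck-\varepsilon^2r/C)$. By Lemma 5.4, E5 fails with probability at most $e^{-k^2}$.

Under E1, the reduced Hessian has its spectrum in $[8/\kappa,5]$, so the problem belongs to the class. It is enough to show that the output cannot be an $\varepsilon$-solution when E1–E5 hold. Suppose that it is. Then

$$\|s\|\le\kappa,\qquad \|P(Hs-g)\|\le\varepsilon\sqrt\kappa.$$

**iii) Factoring the optimality condition.** Let $S=\sum_iw_iv_i^T$. By (6.2) and E3,

$$Gs=Ss+S^Ts+O(\varepsilon\kappa).$$

Define $e=s-P(g+\rho Ss)$, which lies in $\mathcal N$. By E2, $S^Te=S^Ts-\rho s+O(\varepsilon\kappa)$. Consequently,

$$
e-\rho PS^Te=P(Hs-g)+O(\varepsilon\kappa).
$$

E2 also gives $\|S^Te\|=\|S^TPe\|\le(1+\varepsilon)\|e\|$. Since $1-\rho(1+\varepsilon)\ge2/\sqrt\kappa$, we obtain

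$$
\|e\|=O(\varepsilon\kappa^{3/2}). \tag{6.3}
$$

**iv) Three relations between energies.** For $0\le t\le k$, put

$$s_t=Q_ts,\qquad a_t=g+\rho Ss_t.$$

These vectors have norm $O(\kappa)$. Define

$$
E_t=\|(I-Q_t)Pa_t\|^2,\qquad D_t=\tfrac14\|\Pi_{\mathcal R_t}a_t\|^2,\qquad J_t=\tfrac14\sum_{j\le t}\langle a_{j-1},x_j\rangle^2 .
$$

Informally, $E_t$ is the energy that the Hessian products have not yet reached. The part of it that is hidden from the algorithm is $D_t$, and $J_t$ is the amount uncovered by probes. Let $\eta=\varepsilon\kappa^3$. All error terms below are uniform in $t$.

By E2, $\|Pa_t\|^2=\frac12+\rho^2\|s_t\|^2+O(\eta)$. Since $Pa_k=s-e$, the block bound in E3 gives $Q_tPa_t=s_t-Q_te+O(\varepsilon\kappa)$. With (6.3), this yields

$$
E_t=\tfrac12-\beta\|s_t\|^2+O(\eta),\qquad E_k=\|(I-Q_k)e\|^2=O(\eta). \tag{6.4}
$$

Next, $\|a_t\|^2=4D_t+\sum_{j\le t}\langle a_t,x_j\rangle^2$. By the second triangular bound in E3, the vector $(\langle a_t-a_{j-1},x_j\rangle)_{j\le t}$ has norm at most $\varepsilon\kappa$. By E2, $\|a_t\|^2=1+2\rho^2\|s_t\|^2+O(\eta)$. Hence

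$$
D_t+J_t=\tfrac14+\tfrac12(1-\beta)\|s_t\|^2+O(\eta). \tag{6.5}
$$

Finally, let $z=(P-\widehat P_t)a_t$. The operator $P-\widehat P_t$ vanishes on $\mathcal R_t^\perp$ and is one half of a reflection on $\mathcal R_t$. So $z\in\mathcal R_t$ and $\|z\|^2=D_t$. By E4,

$$
\langle z,Pa_t\rangle=D_t+\tfrac12\langle z,a_t\rangle=D_t+O(\eta),\qquad \langle z,Q_tPa_t\rangle=O(\eta).
$$

Therefore

$$
E_t\ge2\langle z,(I-Q_t)Pa_t\rangle-\|z\|^2=D_t+O(\eta). \tag{6.6}
$$

**v) The potential.** Let $\Psi_t=\frac12-2\beta J_t$. Eliminating $\|s_t\|^2$ from (6.4) and (6.5) gives

$$
\Psi_t=(1-\beta)E_t+2\beta D_t+O(\eta).
$$

By (6.6) and (6.4), there is an absolute constant $C_1$ such that

$$
D_t\le\Psi_t+C_1\eta\quad(0\le t\le k),\qquad \Psi_k\le C_1\eta. \tag{6.7}
$$

The vector $\Pi_{\mathcal R_{j-1}}a_{j-1}$ lies in $\mathcal Y_j$. So $J_j-J_{j-1}\le\theta_jD_{j-1}$, and (6.7) implies

$$
\Psi_j+C_1\eta\ge(1-2\beta\theta_j)(\Psi_{j-1}+C_1\eta)\ge e^{-4\beta\theta_j}(\Psi_{j-1}+C_1\eta).
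$$

Since $\Psi_0=\frac12$, we conclude that

$$\exp\Big(-4\beta\sum_j\theta_j\Big)\le4C_1\eta\le\sqrt\varepsilon,$$

where the last inequality holds for small $c$. Hence $\sum_j\theta_j\ge\sqrt\kappa\log(1/\varepsilon)/64$.

On the other hand, E5 and the choice of $k$ give $\sum_j\theta_j\le\sqrt\kappa\log(1/\varepsilon)/100$. This contradiction completes the proof. □

## 7. An example algorithm

We now show that a preconditioned form of the conjugate reduced gradient algorithm of [5] attains these bounds. Its ingredients are known. They are Gaussian sketching as a preconditioner [13], the use of a few rows beyond a square submatrix [11, 14], and spectral sparsification [2].

### 7.1. Statement of the algorithm

ALGORITHM 7.1. **Conjugate reduced gradients with $\ell$ extra rows.**

**step 0.** Given $4\le\ell\le p$, choose $\widehat K=\begin{bmatrix}K\\K_2\end{bmatrix}$, where $K$ is a border and $K_2$ has at most $\ell$ rows. Let $W$ be the reducer for $K$.

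**step 1.** Compute $T=K_2W$, using at most $\ell$ solves with $M^T$.

**step 2.** Starting from zero, apply conjugate gradients to $W^THW\bar s=W^Tg$ with preconditioner $I+T^TT$. Return $s=W\bar s$.

Each iteration uses two solves and one Hessian product.

Put $\Gamma=\widehat KZ$. Then $I+T^TT=(KZ)^{-T}\Gamma^T\Gamma(KZ)^{-1}$. So step 2 is equivalent to conjugate gradients on $Z^THZ$ with preconditioner $\Gamma^T\Gamma$.

### 7.2. Choosing the border

LEMMA 7.2. *Each of the following choices gives $\operatorname{cond}(\Gamma)\le31p/\ell$.*

a) *The matrix $\widehat K$ is a standard Gaussian $(p+\ell)\times n$ matrix. The bound then holds with probability at least $0.9$.*

b) *The rows of $\widehat K$ are multiples of coordinate vectors, computed deterministically from $A$ and $\ell$ in polynomial time. All solves then use one basis $B$.*

*Proof.* In case a), $\Gamma$ is standard Gaussian. We have $\|\Gamma\|\le4\sqrt p$ except with probability $e^{-p}$ [4]. By [10, Proposition 10.4], except with probability $2^{-\ell-1}$,

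$$
\|\Gamma^+\|\le2e\sqrt{p+\ell}/(\ell+1). \tag{7.1}
$$

Multiplying the two bounds proves a).

For b), we use the theorem of Batson, Spielman and Srivastava [2]. It states that if $\sum_iz_iz_i^T=I_p$ and $d>1$, one can compute in polynomial time weights $\mu_i\ge0$, at most $\lceil dp\rceil$ of them nonzero, such that

$$
I\preceq\sum_i\mu_iz_iz_i^T\preceq\Big(\frac{\sqrt d+1}{\sqrt d-1}\Big)^2I .
$$

Apply it to the rows of $Z$ with $d=1+\ell/p$. Let $\widehat K$ consist of the coordinate rows with $\mu_i>0$, scaled by $\sqrt{\mu_i}$. Then $\operatorname{cond}(\Gamma)\le6p/\ell$. Take for $K$ any $p$ of these rows that make $KZ$ nonsingular. □

### 7.3. Sufficient decrease by the steps

We use the standard fact that $i$ conjugate gradient iterations reduce the energy-norm error by a factor of at most $2e^{-2i/\sqrt\chi}$, where $\chi$ is the preconditioned condition number.

THEOREM 7.3. *For all $m<n$, $\kappa\ge1$ and $0<\varepsilon<1$, an $\varepsilon$-solution of (TS) is achieved with*

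$$
O\big(\min\{p,\ \kappa^{1/4}\sqrt{p\log(2/\varepsilon)}\}\big)
$$

*solves and Hessian products. Choice a) needs no prior knowledge of $A$. With choice b), the same count holds deterministically after preprocessing.*

*Proof.* Take $\ell=\max\{4,\lceil\kappa^{1/4}\sqrt{p\log(2/\varepsilon)}\rceil\}$. If $\ell>p$, form $W$ and $HW$ column by column and solve (TS) exactly.

Otherwise, Lemma 7.2 gives $\sqrt\chi\le31p\sqrt\kappa/\ell$. It then suffices to perform

$$\lceil16p\sqrt\kappa\log(2/\varepsilon)/\ell\rceil\le16\ell+1$$

iterations. □

THEOREM 7.4. *For $H=I$ and $0<\sigma\le1/2$, the fraction $\sigma$ of Cauchy decrease is achieved with $O(1+\sqrt{\sigma p})$ solves.*

*Proof.* Let $\ell=\max\{4,\lceil\sqrt{54\sigma p}\rceil\}$. If $\ell^2\ge p$, use Theorem 7.3 with $\varepsilon^2=1/2$. Otherwise, run $6\ell$ iterations of Algorithm 7.1 with choice a).

Put $\Sigma=\Gamma^T\Gamma$ and $\tau=\ell^4/p$. By scaling and rotational invariance, we may assume that $\gamma=Z^Tg$ is the first coordinate vector.

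Let $d$ minimize $\|\Gamma d\|$ among vectors that have $d_1=1$ and are otherwise supported on the last $p-\ell^2$ coordinates. The usual formulas for Gaussian regression give

$$
\mathbb E\|\Gamma d\|^2=\ell+\ell^2,\qquad \mathbb E\|d\|^2=1+\frac{p-\ell^2}{\ell+\ell^2-1}.
$$

Thus $\mathbb E\,d^T(I+\Sigma/\tau)d\le4p/\ell^2$. By Markov's inequality and the Cauchy–Schwarz inequality, with probability at least $0.9$,

$$
\gamma^T(I+\Sigma/\tau)^{-1}\gamma\ge\frac{\ell^2}{40p}.
$$

When (7.1) holds, $\lambda_{\min}(\Sigma)\ge\ell^2/(60p)$. The matrix $I+\Sigma/\tau$, preconditioned by $\Sigma$, then has condition number at most $64\ell^2$. Its Krylov space after $6\ell$ iterations is

$$\operatorname{span}(\Sigma^{-1}\gamma,\dots,\Sigma^{-6\ell}\gamma),$$

which is also the space that Algorithm 7.1 searches. By the conjugate gradient bound, this space contains a vector $u$ with

$$
2\gamma^Tu-\|u\|^2\ge2\gamma^Tu-u^T(I+\Sigma/\tau)u\ge\frac34\cdot\frac{\ell^2}{40p}\ge\sigma .
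$$

Algorithm 7.1 maximizes the left-hand side over the space. Its output therefore gives the fraction $\sigma$. □

COROLLARY 7.5. *For $r\ge1000$ and $\varepsilon\le10^{-3}$, the least number of solves that achieves $\|s-Pg\|\le\varepsilon\|g\|$ is $\Theta(\min\{r,\sqrt{r\log(1/\varepsilon)}\})$.*

*Proof.* The lower bound is Theorem 6.2. If $p\le m$, the upper bound is Theorem 7.3.

A solve with $M$ gives the projection onto $\mathcal N$ along $\ker K$. A solve with $M^T$ gives the projection onto $\mathcal N^\perp$ along $\operatorname{range}K^T$. These projections are all that Algorithm 7.1 requires, and they treat $\mathcal N$ and $\mathcal N^\perp$ symmetrically. If $m<p$, we apply the algorithm to $\mathcal N^\perp$ and subtract the result from $g$. □

## 8. Discussion and concluding remarks

The theory of [5] allows orthogonal projections to be replaced by solves with a square matrix. We have determined the worst-case price of this freedom when $m\ge p$.

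With $k\le\sqrt p$ solves, the attainable fraction of Cauchy decrease is of order $k^2/p$, once $k$ exceeds an absolute constant. A fraction independent of the dimension therefore costs $\Theta(\sqrt p)$ solves. In the range of Theorem 6.3, one fixed border with a low-rank correction is optimal up to a constant factor. Changing the basis during the iteration, recycling subspaces and multiplying the Hessian by infeasible vectors cannot improve the order.

The results have several limitations. They are stated in exact arithmetic and do not count the cost of factorizations. The random border is dense, and choice b) avoids it only through a preprocessing step that uses the whole Jacobian. The hard Jacobian is dense as well, so structured problems may be much easier. Theorem 6.3 requires high accuracy and large dimension, allows the Hessian to be indefinite off the null space, and does not allow hints. For $m\ll p$, the bounds match only for the projection problem.

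Three questions seem worth pursuing. The first is whether the restrictions on $\varepsilon$ and $r$ in Theorem 6.3 can be removed. The second is whether the upper bounds can be reached with basis solves alone, without preprocessing. The third concerns the total number of solves for (EQC), where information about one Jacobian remains partly valid at the next iterate.

## References

[1] M. ARIOLI and I. S. DUFF. Preconditioning linear least-squares problems by identifying a basis matrix. *SIAM J. Sci. Comput.*, 37:S544–S561, 2015.

[2] J. BATSON, D. A. SPIELMAN, and N. SRIVASTAVA. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41:1704–1721, 2012.

[3] M. BRAVERMAN, E. HAZAN, M. SIMCHOWITZ, and B. WOODWORTH. The gradient complexity of linear regression. In *Conference on Learning Theory*, 2020.

[4] K. R. DAVIDSON and S. J. SZAREK. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces, Vol. I*, pages 317–366. North-Holland, 2001.

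[5] J. E. DENNIS Jr., M. EL-ALEM, and M. C. MACIEL. A global convergence theory for general trust-region-based algorithms for equality constrained optimization. Report CRPC-TR92247, Rice University, 1992, revised 1993. Published in *SIAM J. Optim.*, 7:177–207, 1997. Lemma numbers refer to the report.

[6] M. DEREZIŃSKI, E. N. EPPERLY, and R. A. MEYER. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[7] R. FLETCHER. *Practical Methods of Optimization*. Wiley, second edition, 1987.

[8] S. A. GOREINOV, E. E. TYRTYSHNIKOV, and N. L. ZAMARASHKIN. A theory of pseudoskeleton approximations. *Linear Algebra Appl.*, 261:1–21, 1997.

[9] N. I. M. GOULD, M. E. HRIBAR, and J. NOCEDAL. On the solution of equality constrained quadratic programming problems arising in optimization. *SIAM J. Sci. Comput.*, 23:1376–1395, 2001.

[10] N. HALKO, P.-G. MARTINSSON, and J. A. TROPP. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Rev.*, 53:217–288, 2011.

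[11] A. JAMBULAPATI and A. SIDFORD. Ultrasparse ultrasparsifiers and faster Laplacian system solvers. arXiv:2011.08806, 2020.

[12] S. JANSON. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[13] X. MENG, M. A. SAUNDERS, and M. W. MAHONEY. LSRN: a parallel iterative solver for strongly over- or underdetermined systems. *SIAM J. Sci. Comput.*, 36:C95–C118, 2014.

[14] A. MIKHALEV and I. V. OSELEDETS. Rectangular maximum-volume submatrices and their applications. *Linear Algebra Appl.*, 538:187–211, 2018.

[15] A. S. NEMIROVSKY. Information-based complexity of linear operator equations. *J. Complexity*, 8:153–175, 1992.

[16] Y. OUYANG and Y. XU. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.*, 185:1–35, 2021.

[17] L. SCHORK and J. GONDZIO. Implementation of an interior point method with basis preconditioning. *Math. Program. Comput.*, 12:603–635, 2020.

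[18] R. SENGUPTA and M. PAUTOV. On the submatrices with the best-bounded inverses. arXiv:2604.05944, 2026.

[19] M. SIMCHOWITZ, A. EL ALAOUI, and B. RECHT. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *ACM Symposium on Theory of Computing*, 2018.

[20] D. A. SPIELMAN and J. WOO. A note on preconditioning by low-stretch spanning trees. arXiv:0903.2816, 2009.
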